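\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PR}{\mathsf{P}}
\DeclareMathOperator{\EE}{E}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ns}[1]{\lVert#1\rVert}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Estimation of the volume of an excursion set without joint
Gaussianity: minimax rates for Kriging and for sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Abstract} --- Suppose that a stationary random field has
standard normal marginals and a known spectral density of order
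$(1+\abs{\omega}^2)^{-\nu}$, but need not be jointly Gaussian. Its
excursion volume in $[0,1]^d$ is to be estimated from $n$ exact
evaluations. In a first part, we show that on a regular lattice the volume
of the Kriging predictor has the minimax order of mean square error. Over
sub-Gaussian fields (with a large enough constant), it is faster than Monte
Carlo if and only if $\nu>3d/2$, which is the sufficient condition found by
Vazquez and Piera Mart\'inez for Gaussian processes. Without a tail
assumption the condition is $\nu>2d$. In a second part, we show that the
best randomized sequential design divides the minimax error by a factor of
order exactly $n$. Adaptivity accounts only for a constant factor of this
gain without a tail assumption, and for a factor $(\log n)^{1/2}$ over
sub-Gaussian fields with $\nu>3d/2$. If only the expected number of
evaluations is bounded by $n$, the minimax error without a tail assumption
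falls to the order $n^{-2\nu/d}$, provided that $\nu>d$.

\noindent\rule{\textwidth}{.2pt}

\section{Introduction}

This paper is about the accuracy with which the probability
\[
  V(f):=\PR\{f(X)\ge u\}
\]
can be recovered from $n$ values of $f$, where $u\in\RR$ is fixed and $X$
is uniform on $\XX=[0,1]^d$. This probability is the volume $\abs{A_u(f)}$
of the excursion set
\[
  A_u(f):=\{x\in\XX: f(x)\ge u\}.
\]
In reliability studies, $f$ is a costly simulator and $V(f)$ is a failure
probability.

\citet{VP} model $f$ by a Gaussian process $\xi$ and estimate $V(\xi)$ by
$V(\xi_n)$, where $\xi_n$ is the intrinsic Kriging predictor
\citep{Mat73}. They bound both the probability of misclassifying a point
and the mean square error of the volume by
$O(\sigma\abs{\log\sigma}^{1/2})$, where $\sigma^2$ is the largest Kriging
variance. Suppose that the Fourier transform of the covariance $k$
satisfies
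\begin{equation}\label{eq:spec}
  c_1(1+\abs{\omega}^2)^{-\nu}\le\tilde k(\omega)\le
  c_2(1+\abs{\omega}^2)^{-\nu},\qquad s:=\nu-d/2>0 .
\end{equation}
Then $\sigma$ has order $n^{-s/d}$ on a lattice, and they conclude that
Kriging is faster than Monte Carlo when $\nu>3d/2$. They go on to propose a
sequential design to accelerate the convergence \citep[see also][]{BBG}.

Kriging itself only uses a covariance. Moreover, fields with the same
covariance and the same normal marginals can behave very differently
\citep{GW}. We ask how far the above results can be improved when the
covariance and the marginal law are those of the Gaussian model, but joint
Gaussianity is replaced by a bound on the $p$-th moments of linear
combinations of $\xi$, or by a sub-Gaussian bound. For $p=2$ this is no
assumption at all. When the constant in the bound is large enough, the
minimax mean square errors have the following orders, with
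$\sigma=n^{-s/d}$.

\begin{center}\small
\begin{tabular}{l|l|l}
design & $p$-th moments, $2\le p<\infty$ & sub-Gaussian\\\hline
regular lattice & $\sigma^{p/(p+1)}$ & $\sigma$\\
best non-adaptive & $\sigma^{p/(p+1)}/n$ &
   $\sigma\abs{\log\sigma}^{1/2}/n$ \ (if $\nu>3d/2$)\\
best sequential & $\sigma^{p/(p+1)}/n$ & $\sigma/n$\\
$n$ evaluations on average & $\sigma^2/n$ \ (if $p=2$, $\nu>d$) &
   not treated
\end{tabular}
\end{center}

Designs may be randomized in the last three rows.
Section~\ref{sec:lattice} proves the first row. Thus, over sub-Gaussian
fields, the logarithm can be removed from the volume bound of \citet{VP},
and no estimator based on the lattice achieves a better order. For
$\nu>3d/2$, the logarithm cannot be removed from their misclassification
bound. These lower bounds are reached by non-Gaussian fields. They do not
limit what is possible for the Gaussian process itself, but they show that
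any further gain must use more than its covariance, marginals and tails.

The closest earlier result is due to \citet{Avi}. For a random variable
with a bounded density, he shows that an $L^p$ error $\sigma$ gives a
misclassification probability $O(\sigma^{p/(p+1)})$, and that a suitably
chosen approximation attains this order. Here the approximation is not ours
to choose: a stationary field with an exactly prescribed covariance has to
defeat every estimator. Lower bounds for occupation times are known for
specific processes observed at equidistant times, such as Brownian motion
\citep{NO,Alt}. \citet{BCGM} treat deterministic Lipschitz functions, and
\citet{BA} study pointwise Kriging of non-Gaussian fields. We combine the
classical random bumps of \citet{Bak} with a construction, given in the
Appendix, that inserts them into a mixing field without changing its
covariance or its marginals.

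Section~\ref{sec:acc} turns to acceleration and proves the other three
rows. Section~\ref{sec:example} evaluates the rates on an example.

\section{Excursion set volume estimation on a lattice}\label{sec:lattice}

Throughout, $k$ is a stationary covariance on $\RR^d$ that satisfies
\eqref{eq:spec} and $k(0)=1$. Evaluations are exact and take place in
$\XX$. All other computations are free.

\subsection{Classes of fields and the Monte Carlo benchmark}

For a finite-support measure $\lambda=\sum_i\lambda_i\delta_{x_i}$, write
$\lambda(f)=\sum_i\lambda_if(x_i)$ and
$\ns{\lambda}^2=\sum_{i,j}\lambda_i\lambda_jk(x_i-x_j)$. By
\eqref{eq:spec}, this norm is equivalent to the dual norm of the Sobolev
space $H^\nu=H^\nu(\RR^d)$:
\begin{equation}\label{eq:dual}
  \ns{\lambda}\asymp\sup\{\abs{\lambda(f)}:\ns{f}_{H^\nu}\le1\}.
\end{equation}
The same is true for finite signed measures.

For a random variable $Z$, let $N_p(Z)=(\EE\abs{Z}^p)^{1/p}$ if
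$2\le p<\infty$. The index $p=\infty$ will stand for the
\emph{sub-Gaussian} norm $N_\infty(Z)=\sup_{2\le q<\infty}q^{-1/2}N_q(Z)$.
We use two standard facts. If $Z$ is centered and $N_\infty(Z)\le a$, then
$\EE e^Z\le e^{Ca^2}$ and $\PR\{\abs Z>t\}\le2e^{-ct^2/a^2}$. If the $Z_i$
are independent and symmetric, then
\begin{equation}\label{eq:sum}
  N_p\Big(\sum_iZ_i\Big)^2\le C_p\sum_iN_p(Z_i)^2 .
\end{equation}
For $p<\infty$ this follows from Khintchine's inequality. For the
sub-Gaussian statements, see \citet[Sections 2.5 and 2.6]{Ver}.

\begin{defn}
For $2\le p\le\infty$, the class $\CC_p=\CC_p(k,K)$ consists of the
strictly stationary mixing fields $\xi$ on $\RR^d$ that have continuous
paths, $\mathcal N(0,1)$ marginals and covariance $k$, and that satisfy
$N_p(\lambda(\xi))\le K\ns{\lambda}$ for every finite-support $\lambda$.
\end{defn}

We assume that $K\ge K_0$, where the constant $K_0=K_0(k,u,p)\ge1$ is fixed
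in Section~\ref{sec:bad}. This matters only for the lower bounds. For $p=2$
the last condition is automatic, and $K$ plays no role. We put
\[
  \theta=p/(p+1)\quad(p<\infty),\qquad\theta=1\quad(p=\infty).
\]
The constants $c,C>0$, and those implicit in $\asymp$, depend only on
$k,u,p,K$ and the Kriging order $l$. Statements are for $n$ large enough.
We shall often use that $\PR\{\abs{\xi(x)-u}\le t\}\le t$.

The Monte Carlo estimator based on $n$ independent uniform points has mean
square error $\EE[V(\xi)(1-V(\xi))]/n$. Its worst-case error over $\CC_p$
therefore has order $1/n$.

\subsection{Estimation based on Kriging}

Let $\xi_n$ be the intrinsic Kriging predictor of order $l$ on the lattice
$\{0,h,2h,\dots,1\}^d$, where $h=1/m$ and $n=(m+1)^d$. It has the least
error variance among the linear predictors that reproduce polynomials of
degree at most $l$. Write $e=\xi-\xi_n$.

\subsubsection{Kriging error basics}

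\begin{prop}\label{prop:krig}
We have $\sup_{x\in\XX}\EE e(x)^2\asymp h^{2s}$, and
$\EE(\int_\XX ge)^2\le Ch^{2\nu}\ns{g}_{L^2}^2$ for all $g\in L^2(\XX)$.
\end{prop}

\begin{proof}
The argument is classical. Let $r_0=\max(l,\lceil\nu\rceil)$. For a cube
$Q$ of side $\delta$, let $\Pi_Q$ be interpolation by polynomials of degree
$r_0$ in each variable, on the regular grid of $(r_0+1)^d$ nodes of $Q$.
The Bramble--Hilbert lemma, which is valid for fractional orders
\citep{DS}, gives
\begin{equation}\label{eq:BH}
  \ns{f-\Pi_Qf}_{L^\infty(Q)}\le C\delta^{s}\abs{f}_{H^\nu(Q)},
\end{equation}
where the right side involves the Sobolev--Slobodeckij seminorm. On each
lattice cell put $\Pi f=\Pi_Qf$, where $Q\subset\XX$ is a lattice cube of
side $r_0h$ containing the cell. These cubes have bounded overlap, so
\[
 \ns{f-\Pi f}_{L^\infty(\XX)}\le Ch^s\ns{f}_{H^\nu},\qquad
 \ns{f-\Pi f}_{L^2(\XX)}\le Ch^\nu\ns{f}_{H^\nu}.
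\]
By \eqref{eq:dual}, both upper bounds hold with $\xi-\Pi\xi$ in place of
$e$. Now $(\xi_n-\Pi\xi)(y)$ is a combination of the observations that
annihilates polynomials of degree at most $l$. By the Kriging equations it
is uncorrelated with every $e(x)$, so the bounds pass to $e$.

Finally, let $x$ be the center of a cell. The measure that represents
$e(x)$ takes the value $1$ on a smooth bump supported inside the cell and
equal to $1$ at $x$. Such a bump can be chosen with norm $O(h^{-s})$ in
$H^\nu$, which gives the lower bound.
\end{proof}

All misclassified points belong to the set
\[
  D=\{x\in\XX:\abs{\xi(x)-u}\le2\abs{e(x)}\}.
\]
Put $S=h^{-s}\ns{e}_{L^2(\XX)}$, so that $\EE S^2\le C$.

\begin{lem}\label{lem:up}
Let $\xi\in\CC_p$.
\begin{enumerate}
\item[(a)] For every $x\in\XX$, $\PR\{x\in D\}$ is at most $Ch^{\theta s}$
if $p<\infty$, and at most $Ch^s\abs{\log h}^{1/2}$ if $p=\infty$.
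\item[(b)] If $p=\infty$, then $\PR\{S>C_0\}\le\exp(-m^d)$ for a constant
$C_0$, and $\EE\abs{D}^{5/3}\le Ch^s$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) These are the bounds of \citet{Avi} and \citet{VP}. We have
$\PR\{x\in D\}\le2t+\PR\{\abs{e(x)}>t\}$ and $N_p(e(x))\le Ch^s$. Take
$t=h^{\theta s}$ if $p<\infty$, and a large multiple of
$h^s\abs{\log h}^{1/2}$ if $p=\infty$.

(b) We use Gaussian linearization, as in \citet{HKZ}. By mean square
approximation and Fatou's lemma, the sub-Gaussian bound extends to
integrals of $e$. Hence
\[
  \EE\exp\langle g,e\rangle\le\exp(\langle\Sigma g,g\rangle/2),
  \qquad g\in L^2(\XX),
\]
where $\Sigma$ is a constant multiple of the covariance operator of $e$. By
Proposition~\ref{prop:krig}, its eigenvalues satisfy
$\sum_i\mu_i\le Ch^{2s}$ and $\max_i\mu_i\le Ch^{2\nu}$. Choose
$a=ch^{-2\nu}$ with $4a\max_i\mu_i\le1$. Take
$g=\sqrt{2a}\sum_{i\le J}G_ig_i$, where the $g_i$ are orthonormal
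eigenfunctions and the $G_i$ are independent standard normal variables.
Averaging over the $G_i$ and letting $J\to\infty$ gives
\[
  \EE\exp(a\ns{e}_{L^2}^2)\le\prod_i(1-2a\mu_i)^{-1/2}
  \le\exp\Big(2a\sum_i\mu_i\Big).
\]
That is, $\EE\exp(cm^dS^2)\le\exp(Cm^d)$. The first claim follows from
Markov's inequality.

Let $0<v\le1$ and $t=C_0h^s(2/v)^{1/2}$. If $S\le C_0$, the set
$\{\abs e>t\}$ has volume at most $v/2$. If also $\abs D>v$, then
$\{\abs{\xi-u}\le2t\}$ has volume greater than $v/2$, and this has
probability at most $4t/v=Ch^sv^{-3/2}$. Therefore
\[
  \EE\abs D^{5/3}\le\exp(-m^d)+Ch^s\int_0^1v^{2/3-3/2}\,dv\le Ch^s .
  \qedhere
\]
\end{proof}

\subsubsection{Unfavorable fields}\label{sec:bad}

Fix $\vartheta\in C_c^\infty(\RR^d)$ with $0\le\vartheta\le\pi/2$ and
$\vartheta=\pi/2$ on $[-1,1]^d$. Let $\chi=\sin\vartheta$.

\begin{defn}
Let $F$ be a strictly stationary random function with smooth
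$\ZZ^d$-periodic paths, and let $0<w\le1$. We call $F$ a \emph{pattern of
weight $w$}, with constant $B$, if
\begin{enumerate}
\item[(i)] $w$ times the law of $F(0)$ is at most $B$ times
$\mathcal N(0,1)$;
\item[(ii)] $N_p(b\,\lambda(\chi F))\le B\ns\lambda$ for every
finite-support $\lambda$, where $b$ is a Bernoulli variable of mean $w$
independent of $F$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:real}
For every $B$ there are $K,c>0$, depending only on $k,p,B$, with the
following property. For every pattern $F$ of weight $w$ with constant $B$,
there is a field $\xi\in\CC_p(k,K)$ such that
\begin{equation}\label{eq:dom}
  \PR\{\xi|_\XX\in\cdot\,\}\ \ge\ c\,w\,\PR\{F|_\XX\in\cdot\,\}.
\end{equation}
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

By \eqref{eq:dom}, the expected loss of any procedure on $\xi$ is at least
$cw$ times its expected loss on $F$. The same holds for its expected number
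of evaluations.

We need three patterns. Fix $\psi\in C_c^\infty((0,1/2)^d)$ with
$0\le\psi\le3$ and $a_0:=\abs{\{\psi\ge2\}}>0$. Let $U$ be uniform on
$\XX$. For a large integer $M$ and $i\in\{0,\dots,M-1\}^d$, let $\psi_i$ be
the $\ZZ^d$-periodization of $x\mapsto\psi(M(x-U)-i)$. These $M^d$ bumps
have disjoint supports. Let $T$ be uniform on $[1,2]$, let the $\eta_i$ be
symmetric signs, and let $\zeta$ be a Bernoulli variable. All these
variables are independent.

Also fix $\varphi\in C_c^\infty((-2,2)^d)$ with $0\le\varphi\le1$ and
$\varphi=1$ on $[-1,1]^d$. Let $\varphi_j$ be the periodization of
$x\mapsto\varphi(2^{-j}M(x-U))$, and put
\[
  \Phi=1+\sum_{j\ge0:\ 2^{j+2}\le M}2^{jd}(1-\varphi_j).
\]
Note that $\Phi\ge1$ everywhere and that $\Phi=1$ on the support of
$\psi_0$.

\begin{lem}\label{lem:pat}
For large $M$, the following are patterns, with a constant $B$ that depends
only on $k,u,p$.
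\begin{enumerate}
\item[(a)] For any $p$:
$F_1=u+\varepsilon(-T+\zeta\sum_i\eta_i\psi_i)$, with $\EE\zeta=1/2$ and
$w=\varepsilon=M^{-\theta s}$.
\item[(b)] For $p=\infty$ and $s>d$:
$F_2=u+\varepsilon(-T\Phi+\eta_0\psi_0)$, with
$\varepsilon=M^{-s}(\log M)^{1/2}$ and $w=\varepsilon M^d$.
\item[(c)] For $p=2$ and $s>d/2$: $F_3=u-T+\zeta\psi_0$, with
$\EE\zeta=M^{d-2s}$ and $w=1$.
\end{enumerate}
\end{lem}

\begin{proof}
Stationarity comes from the uniform shift $U$. Since the supports are
disjoint,
$\ns{\chi\sum_iy_i\psi_i}_{H^j}\le C_jM^{j-d/2}(\sum_iy_i^2)^{1/2}$ for
every integer $j\ge0$. By interpolation this also holds for $j=\nu$. Hence,
by \eqref{eq:dual}, for every value of $U$,
\begin{equation}\label{eq:bessel}
  \sum_i\lambda(\chi\psi_i)^2\le CM^{2s}\ns\lambda^2 .
\end{equation}
In (b), we have $w\le M^{-(s-d)/2}$ for large $M$, and
$\varepsilon\Phi\le Cw$. So all three functions take their values in a
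fixed bounded interval. For (i), it is therefore enough to bound the
density of $F(0)$ by $C/w$.

(a) Conditioning on everything but $T$ bounds the density by
$1/\varepsilon$. By \eqref{eq:sum} and \eqref{eq:bessel}, applied given
$T,U,\zeta$, we have
$N_p(\lambda(\chi F_1))\le C(1+\varepsilon M^s)\ns\lambda$. If $p=\infty$,
then $\varepsilon M^s=1$. If $p<\infty$, multiplication by $b$ contributes
a factor $\varepsilon^{1/p}$, and $\varepsilon^{1+1/p}M^s=1$. This proves
(ii).

(b) We have $\Phi\ge2^{jd}$ outside the support of $\varphi_j$, which has
volume at most $4^d2^{jd}M^{-d}$ per period. It follows that
$\PR\{\Phi(0)\le y\}\le CyM^{-d}$ for all $y>0$. The event
$\psi_0(0)\ne0$ has probability at most $M^{-d}$, and it contributes at most
$M^{-d}/\varepsilon=1/w$ to the density. At the point $u-\varepsilon y$,
with $y>0$, its complement contributes at most
\[
  \EE\frac{\one_{y/2\le\Phi(0)\le y}}{\varepsilon\Phi(0)}
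  \le\frac{2}{\varepsilon y}\,CyM^{-d}=\frac{2C}{w}.
\]
This proves (i). Since $s>d$,
\[
  \ns{\chi\Phi}_{H^\nu}\le C+C\sum_j2^{jd}(2^{-j}M)^s\le CM^s .
\]
Thus $\abs{\lambda(\chi F_2)}\le C(\log M)^{1/2}\ns\lambda$ surely. On the
other hand, $N_\infty(b)=\sup_qq^{-1/2}w^{1/q}\le C(\log M)^{-1/2}$. This
proves (ii).

(c) The density is at most $1$. The $\psi_i$ all have the same law, so
\eqref{eq:bessel} gives
$\EE\lambda(\chi\psi_0)^2\le CM^{2s-d}\ns\lambda^2$. Multiplying by
$\EE\zeta$ proves (ii).
\end{proof}

We take for $K_0$ the value that Proposition~\ref{prop:real} associates
with this $B$.

\subsubsection{Asymptotics}

\begin{thm}\label{thm:lattice}
For $2\le p\le\infty$ and $\nu>d/2$,
\[
  \inf_{\widehat V}\sup_{\xi\in\CC_p}\EE\big[(\widehat V-V(\xi))^2\big]
  \ \asymp\ \sup_{\xi\in\CC_p}\EE\big[(V(\xi_n)-V(\xi))^2\big]
  \ \asymp\ n^{-\theta s/d},
\]
where the infimum is over all estimators based on the $n$ lattice values.
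\end{thm}

\begin{proof}
We have $\abs{V(\xi_n)-V(\xi)}\le\abs D\le1$. The upper bound follows from
Lemma~\ref{lem:up}(a) if $p<\infty$, and from Lemma~\ref{lem:up}(b) if
$p=\infty$.

For the lower bound, use $F_1$ with $M=m$. Its excursion volume is
\begin{equation}\label{eq:VF}
  V(F_1)=\zeta\,\abs{\{\psi\ge T\}}\;M^{-d}\sum_i\one_{\eta_i=1},
  \qquad\abs{\{\psi\ge T\}}\ge a_0 .
\end{equation}
At every lattice point $x$, $M(x-U)$ equals $-MU$ modulo $\ZZ^d$. So, on an
event that depends only on $U$ and has probability at least $1/2$, the
lattice misses all the bumps. Every observation is then equal to
$u-\varepsilon T$ and carries no information about $\zeta$. Conditioning on
$T$, $U$ and the signs, we find that any estimator has mean square error at
least
\[
  \frac12\cdot\frac{a_0^2}{4}\,
  \EE\Big(M^{-d}\sum_i\one_{\eta_i=1}\Big)^2\ge\frac{a_0^2}{32}
\]
on $F_1$. Proposition~\ref{prop:real} gives a field of $\CC_p$ on which the
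error is at least $cw=cm^{-\theta s}$.
\end{proof}

Hence, in the worst case over $\CC_p$, Kriging on a lattice is faster than
Monte Carlo if and only if $\theta s>d$, that is,
\[
  \nu>\frac{3d}{2}+\frac dp .
\]
No other use of the lattice values lowers this threshold. For $p=\infty$ it
is the threshold of \citet{VP}. The next theorem shows that, above it,
their logarithm is needed for the estimation of the set.

\begin{thm}\label{thm:log}
If $\nu>3d/2$, then
\[
  \sup_{\xi\in\CC_\infty}\int_\XX
  \EE\big[(\one_{\xi(x)\ge u}-\one_{\xi_n(x)\ge u})^2\big]\,dx
  \ \asymp\ n^{-s/d}(\log n)^{1/2}.
\]
The lower bound remains true if $A_u(\xi_n)$ is replaced by any set
estimator based on $n$ points chosen independently of $\xi$.
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:up}(a). For the lower bound, use $F_2$
with $M=\lceil(2n)^{1/d}\rceil$. With probability at least
$1-nM^{-d}\ge1/2$, the design misses the support of $\psi_0$, and the
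observations do not depend on $\eta_0$. The set $A_u(F_2)$ is empty if
$\eta_0=-1$, and has volume at least $a_0M^{-d}$ if $\eta_0=1$. By the
triangle inequality, its symmetric difference with any estimator has
expected volume at least $a_0M^{-d}/4$. It remains to multiply by
$cw=cM^{d-s}(\log M)^{1/2}$.
\end{proof}

\section{Limits of convergence acceleration}\label{sec:acc}

\subsection{A fixed number of evaluations}

A \emph{sequential} strategy chooses each point as a measurable function of
the earlier observations and of a random seed independent of $\xi$. It is
\emph{non-adaptive} if the points depend on the seed only. The estimate may
be any measurable function of the seed and the observations. Let
$\mathcal R_p^{\rm seq}(n)$ and $\mathcal R_p^{\rm na}(n)$ be the infimum
of $\sup_{\xi\in\CC_p}\EE[(\widehat V-V(\xi))^2]$ over the strategies of
each kind that make at most $n$ evaluations.

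\begin{thm}\label{thm:seq}
Let $\nu>d/2$.
\begin{enumerate}
\item[(a)] For $2\le p\le\infty$,
$\mathcal R_p^{\rm seq}(n)\asymp n^{-1-\theta s/d}$.
\item[(b)] For $2\le p<\infty$,
$\mathcal R_p^{\rm na}(n)\asymp n^{-1-\theta s/d}$.
\item[(c)] $\mathcal R_\infty^{\rm na}(n)\le Cn^{-1-s/d}(\log n)^{1/2}$,
and this order is exact if $\nu>3d/2$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bounds.} Let $M=\lceil(2n)^{1/d}\rceil$ and run any sequential
strategy on $F_1$. Condition on $T$, $U$, the seed and the event $\zeta=1$.
Each evaluation reveals at most one sign, whose index is determined by the
signs already revealed. At the end, at least $M^d-n\ge M^d/2$ signs are
unrevealed, and they are still independent and symmetric. By
\eqref{eq:VF}, the conditional variance of $V(F_1)$ is at least
$a_0^2M^{-d}/8$. Proposition~\ref{prop:real} gives the lower bound
$cM^{-d-\theta s}$ in (a), and hence in (b).

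For (c), use $F_2$ as in the proof of Theorem~\ref{thm:log}. When the
design misses the support of $\psi_0$, the unknown sign $\eta_0$ leaves a
conditional variance of at least $a_0^2M^{-2d}/4$. Multiplying by $cw/2$
gives the claim.

\emph{Upper bounds.} We correct the Kriging estimate by importance
sampling, a familiar device in reliability \citep[e.g.][]{DSD}. Let
$\widehat\xi$ be the predictor on the finest lattice with at most $n/2$
points, and let $h,e,D,S$ refer to this lattice. Put
$g=\one_{\xi\ge u}-\one_{\widehat\xi\ge u}$. Given a function $0<\rho\le1$
computed from $\widehat\xi$, draw $n'=\lfloor n/2\rfloor$ independent
points $X_i$ with density proportional to $\rho$, and set
\[
  \widehat V=V(\widehat\xi)+\frac{\int_\XX\rho}{n'}
  \sum_{i=1}^{n'}\frac{g(X_i)}{\rho(X_i)} .
\]
Given $\xi$, this estimator has mean $V(\xi)$ and variance at most $W/n'$,
where
\[
  W=\int_\XX\rho\ \int_\XX g^2/\rho .
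\]
The choice $\rho=1$ is non-adaptive and gives $W\le\abs D$. By
Lemma~\ref{lem:up}(a), this proves the upper bounds in (b) and (c), and in
(a) for $p<\infty$.

For $p=\infty$, take
\[
  \rho(x)=\min\big(1,\ h^s/\abs{\widehat\xi(x)-u}\big)^{2/3}.
\]
If $g(x)\ne0$, then $x\in D$ and $\abs{\widehat\xi(x)-u}\le\abs{e(x)}$. By
H\"older's inequality,
\[
  \int_\XX g^2/\rho\le\int_D(1+h^{-2s}e^2)^{1/3}
  \le\abs D^{2/3}(1+S^2)^{1/3}.
\]
Outside $D$ we have $\abs{\widehat\xi-u}\ge\abs{\xi-u}/2$. Hence
$\int_\XX\rho\le\abs D+I$, where
$I=\int_\XX\min(1,2h^s/\abs{\xi-u})^{2/3}$. Jensen's inequality gives
\[
  \EE I^{5/3}\le\EE\min\big(1,2h^s/\abs{\xi(0)-u}\big)^{10/9}\le Ch^s,
\]
because $10/9>1$. If $S\le C_0$, then $W\le C(\abs D+I)^{5/3}$. In all
cases $W\le(1+S^2)^{1/3}$. By Lemma~\ref{lem:up}(b),
\[
  \EE W\le Ch^s+(1+\EE S^2)^{1/3}\,\PR\{S>C_0\}^{2/3}\le Ch^s .\qedhere
\]
\end{proof}

Thus, under a moment assumption, no sequential rule with a fixed budget has
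a better worst-case order than a lattice followed by uniform random points.
This applies in particular to stepwise uncertainty reduction. Over
sub-Gaussian fields with $\nu>3d/2$, the gain from adaptivity is exactly
the logarithmic factor of Theorem~\ref{thm:log}.

For each $n$, our lower bounds use one field against all strategies, so
knowing its law would not help. The field can even be made independent of
$n$, at a logarithmic cost. Let $F^{(j)}$ be the pattern $F_1$ with
$M=2^j$, and let $w_j$ be its weight. Mix these patterns with probabilities
proportional to $w_j/(2j^2)$. Since $\sum_j1/(2j^2)\le1$, the mixture is a
pattern of weight $\sum_jw_j/(2j^2)$ with the same constant $B$. The
resulting field satisfies \eqref{eq:dom} for every $F^{(j)}$, with
$w_j/(2j^2)$ in place of $w$. Up to a factor $(\log n)^{-2}$, it attains
the lower bound of Theorem~\ref{thm:seq}(a) for all large $n$, and that of
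Theorem~\ref{thm:lattice} for all large dyadic $m$.

\subsection{A refinement algorithm with random stopping}

The pattern $F_1$ is rare, so a strategy could afford to spend more when it
occurs. Let $\mathcal R_2^{\rm stop}(n)$ be the minimax mean square error
over $\CC_2$ for sequential strategies that decide when to stop, and whose
expected number of evaluations is at most $n$ for every $\xi\in\CC_2$.

\begin{thm}\label{thm:stop}
If $\nu>d$, then
$\mathcal R_2^{\rm stop}(n)\asymp n^{-2\nu/d}=n^{-1-2s/d}$.
\end{thm}

The algorithm refines where the interpolant is close to the threshold, in
the spirit of adaptive multilevel Monte Carlo \citep{HST}. It removes the
bias by randomizing the refinement, as in \citet{RG}.

Consider the dyadic cubes $Q\subset\XX$ of levels $j\ge j_0$, with sides
$h_j=2^{-j}$. With $\Pi_Q$ as in \eqref{eq:BH}, define
\[
  V_Q=\abs{\{x\in Q:\Pi_Q\xi(x)\ge u\}},\qquad
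  \tau_Q(v)=\frac{\abs{\{x\in Q:\abs{\Pi_Q\xi(x)-u}\le v\}}}{\abs Q}.
\]
Let $\gamma=(d+\nu)/2$, so that $d<\gamma<\nu$. For $Q$ of level $j$, put
\[
  t_j=2^{-\gamma(j-j_0)},\qquad v_j=h_j^s\,t_j^{-1/2},\qquad
  r_Q=\min\Big\{1,\ t_j\max\Big(1,\sup_{v\ge v_j}
  \frac{\tau_Q(v)}{v}\Big)\Big\}.
\]
Define recursively $q_Q=\min(r_Q,q_Q^-)$, where $q_Q^-=1$ at level $j_0$
and $q_Q^-$ is otherwise the value of $q$ at the parent of $Q$.

All cubes of level $j_0$ are visited. To visit $Q$ is to evaluate $\xi$ at
its nodes, and then to split $Q$ with probability $q_Q/q_Q^-$, using fresh
randomness. The children of a split cube are visited in turn. The output is
\[
  \widehat V=\sum_{Q\text{ of level }j_0}V_Q
  +\sum_{Q\text{ split}}\frac{1}{q_Q}
  \Big(\sum_{Q'\text{ child of }Q}V_{Q'}-V_Q\Big).
\]
Given $\xi$, a cube $Q$ is visited with probability $q_Q^-$ and split with
probability $q_Q$.

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
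\emph{Local errors.} Let $Q$ have level $j$, and put
$e_Q=\sup_Q\abs{\xi-\Pi_Q\xi}$. Consider a descendant $Q'$ of level $j+i$,
with parent $Q''$. On $Q'$, the difference $\Pi_{Q'}\xi-\Pi_{Q''}\xi$ is
bounded by a constant times the maximum of $\abs{\xi-\Pi_{Q''}\xi}$ over
the nodes of $Q'$. By \eqref{eq:dual} and \eqref{eq:BH}, this maximum has
second moment at most $Ch_{j+i}^{2s}$. There are $2^{id}$ such descendants,
and the interpolants converge uniformly to the continuous path $\xi$. Since
$s>d/2$,
\[
  N_2(e_Q)\le C\sum_{i\ge1}2^{id/2}h_{j+i}^s\le Ch_j^s .
\]
If $e_Q\le v_j\le v$, then $\abs{\Pi_Q\xi-u}\le v$ implies
$\abs{\xi-u}\le2v$. Consequently
\begin{equation}\label{eq:tau}
  \PR\{e_Q>v_j\}\le Ct_j,\qquad
  \EE\big[\tau_Q(v)\one_{e_Q\le v_j}\big]\le2v\quad(v\ge v_j).
\end{equation}

\emph{Cost.} We claim that
\begin{equation}\label{eq:cost}
  \EE r_Q\le Ct_j(1+j-j_0).
\end{equation}
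The maximum in the definition of $r_Q$ is at most
$1+2\sum_v\tau_Q(v)/v$, where $v$ runs over the numbers $2^iv_j\le2$,
$i\ge0$. There are at most $2+sj$ of them, so \eqref{eq:tau} gives
$\EE r_Q\le Ct_j(1+j)$. If $t_j<h_j^{1/3}$, then $j<3\gamma(j-j_0)$, and
\eqref{eq:cost} follows.

Suppose now that $t_j\ge h_j^{1/3}$. Let $x_Q$ be a corner of $Q$, and put
$\omega_Q=\sup_Q\abs{\Pi_Q\xi-\xi(x_Q)}$. Since $s>1/2$, \eqref{eq:spec}
gives $\EE(\xi(x)-\xi(y))^2\le C\abs{x-y}$. Hence $\EE\omega_Q^2\le Ch_j$
and $\PR\{\omega_Q>t_j\}\le Ct_j$. Let $\Delta=\abs{\xi(x_Q)-u}$. If
$\omega_Q\le t_j<\Delta/2$, then $\tau_Q(v)=0$ for $v\le\Delta/2$. So
$r_Q\le t_j+\min(1,2t_j/\Delta)$ whenever $\omega_Q\le t_j$. This bound has
mean at most $Ct_j(1+\abs{\log t_j})$, which proves \eqref{eq:cost}.

Since $q_Q\le r_Q$ and $\gamma>d$, the expected number of evaluations is at
most
\[
  C2^{j_0d}+C\sum_{j\ge j_0}2^{jd}t_j(1+j-j_0)\le C_12^{j_0d}.
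\]
In particular, the algorithm stops almost surely. We choose the largest
$j_0$ with $C_12^{j_0d}\le n$.

\emph{Error.} Let $R_Q=\abs{A_u(\xi)\cap Q}-V_Q$, so that
$\abs{R_Q}\le h_j^d\tau_Q(e_Q)$. Let $\widehat V_J$ be $\widehat V$ with
only the splits of levels below $J$ included, and put
\[
  Y_J=\widehat V_J+\sum_{Q\text{ visited, of level }J}R_Q/q_Q^- .
\]
Then $Y_{j_0}=V(\xi)$, and almost surely $Y_J=\widehat V$ for large $J$.
Moreover,
\[
  Y_{J+1}-Y_J=\sum_{Q\text{ visited, of level }J}
  R_Q\Big(\frac{\one_{Q\text{ split}}}{q_Q}-\frac1{q_Q^-}\Big).
\]
Given $\xi$ and the earlier splits, these terms are independent and
centered. By Fatou's lemma,
\begin{equation}\label{eq:var}
  \EE\big[(\widehat V-V(\xi))^2\big]
  \le\sum_Q\EE\Big[R_Q^2\Big(\frac1{q_Q}-\frac1{q_Q^-}\Big)\Big]
  \le\sum_Q\EE\Big[\frac{R_Q^2}{r_Q}\one_{r_Q<1}\Big],
\end{equation}
because $q_Q<q_Q^-$ implies $q_Q=r_Q<1$.

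When $r_Q<1$, we have $\tau_Q(v)\le vr_Q/t_j$ for all $v\ge v_j$. Using
this at $v=\max(e_Q,v_j)$ gives
\[
  \frac{\tau_Q(e_Q)^2}{r_Q}\le\frac{e_Q^2}{t_j^2}
  +\frac{v_j}{t_j}\,\tau_Q(v_j)\one_{e_Q\le v_j}.
\]
By \eqref{eq:tau}, the right side has mean at most $Ch_j^{2s}/t_j^2$. So
level $j$ contributes at most $Ch_j^{2\nu}/t_j^2$ to \eqref{eq:var}. As
$\gamma<\nu$, the total is at most $C2^{-2\nu j_0}\le Cn^{-2\nu/d}$.

\emph{Lower bound.} Use $F_3$, with $M$ so large that $\EE\zeta\le1/2$.
Given an admissible strategy, let $L$ be the number of evaluations that it
makes on the constant function $u-T$. By \eqref{eq:dom}, $\EE L\le C_2n$,
where $C_2$ does not depend on $M$. Take $M=\lceil(2C_2n)^{1/d}\rceil$. The
points of this run are independent of $U$, so they all miss the support of
$\psi_0$ with probability at least $1-M^{-d}\EE L\ge1/2$. On this event the
run on $F_3$ is the same for both values of $\zeta$, whereas
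$V(F_3)=\zeta\abs{\{\psi\ge T\}}M^{-d}$. The mean square error on $F_3$ is
thus at least $a_0^2M^{-2d}\EE\zeta/4=a_0^2M^{-2\nu}/4$. Another use of
\eqref{eq:dom} completes the proof.
\end{proof}

\section{Example}\label{sec:example}

Take $d=2$ and the Mat\'ern covariance
$k(x)=(1+\abs x+\abs x^2/3)e^{-\abs x}$, for which $s=5/2$ and $\nu=7/2$.
Over sub-Gaussian fields, the worst-case mean square error of Kriging on a
lattice has order $n^{-5/4}$, which is better than Monte Carlo. The best
non-adaptive design gives $n^{-9/4}(\log n)^{1/2}$, and the best sequential
design gives $n^{-9/4}$.

If only the covariance and the marginal law are trusted, the best order on
the lattice is $n^{-5/6}$, which is worse than Monte Carlo. Spending half
of the budget on uniform random points gives $n^{-11/6}$, and no sequential
choice of $n$ points improves this order. With $n$ evaluations on average,
the optimal order is $n^{-7/2}$.

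This example satisfies the restrictions of all four theorems. We have not
determined whether the logarithm is needed when $\nu\le3d/2$, nor the rate
under random stopping when $p>2$ or $\nu\le d$. We also leave open whether
deterministic designs can attain the orders of Theorem~\ref{thm:seq}.

\section{Appendix: Fields with prescribed covariance and marginals}

We prove Proposition~\ref{prop:real}. Copies of the pattern are placed in
sparse windows. The rest of the space is filled with a Gaussian field whose
covariance compensates for them exactly. Constants in this section depend
only on $k,p,B$, and we may assume that $B\ge2$.

\paragraph{Correction of the marginal law.}
By (i), $\mathcal N(0,1)$ minus $w/B$ times the law of $F(0)$ is a positive
measure, of mass $1-w/B$. With probability $w/B$ take $F$. Otherwise take a
constant function, whose value is drawn from this measure, normalized.
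Multiply the result by an independent symmetric sign, and call it $F^*$.
Then $F^*$ is stationary and symmetric, has $\mathcal N(0,1)$ marginals,
and its law is at least $w/(2B)$ times that of $F$. For finite $q\ge2$ and
$G_0\sim\mathcal N(0,1)$,
\[
  \EE\abs{\lambda(\chi F^*)}^q\le
  \EE\abs{b\,\lambda(\chi F)}^q+\abs{\lambda(\chi)}^q\,\EE\abs{G_0}^q .
\]
By (ii) and \eqref{eq:dual}, $N_p(\lambda(\chi F^*))\le C\ns\lambda$.

\paragraph{Windows.}
Choose $\chi_1\in C_c^\infty$ equal to $1$ on the support of $\vartheta$,
and let $R$ be such that $\chi_1$ is supported in $\{\abs x<R\}$. For
$z\in\RR^d$, define a finite-support measure by
$\lambda_z(f)=\lambda((\chi_1f)(\cdot-z))$. If the points of a set
$\mathcal Z$ are at mutual distances at least $2R$, then
\begin{equation}\label{eq:loc}
  \sum_{z\in\mathcal Z}\ns{\lambda_z}^2\le C\ns\lambda^2 .
\end{equation}
Indeed, the map $(f_z)\mapsto\sum_z(\chi_1f_z)(\cdot-z)$ is bounded from
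$\ell^2(H^j)$ to $H^j$ for every integer $j\ge0$, uniformly in
$\mathcal Z$, because the supports are disjoint. By interpolation it is
bounded for $j=\nu$, and \eqref{eq:loc} is the dual statement. Integrating
\eqref{eq:loc} over the translates of $2R\ZZ^d$ also gives
$\int\ns{\lambda_z}^2dz\le C\ns\lambda^2$.

Take a Poisson process of small intensity $\kappa$ on $\RR^d$, with
independent marks $F_z$ distributed as $F^*$. Let $\mathcal Z$ consist of
those points that have no other point within distance $2R$. This is
Mat\'ern's hard-core process. Put
\[
  Y(x)=\sum_{z\in\mathcal Z}(\chi F_z)(x-z),\qquad
  \Theta(x)=\sum_{z\in\mathcal Z}\vartheta(x-z),\qquad
  \alpha=\cos\Theta .
\]
Given $\mathcal Z$, $\lambda(Y)=\sum_z\lambda_z(\chi F_z)$ is a finite sum
of independent symmetric variables. By \eqref{eq:sum} and \eqref{eq:loc},
\begin{equation}\label{eq:Y}
  N_p(\lambda(Y))\le C\ns\lambda .
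\end{equation}
Since $\mathcal Z$ has intensity at most $\kappa$, we also have
\[
  \EE\lambda(Y)^2\le C\kappa\int\ns{\lambda_z}^2dz\le C\kappa\ns\lambda^2 .
\]
Thus the covariance $k_Y$ of $Y$ is continuous, and $C\kappa k-k_Y$ is
positive semidefinite. By Bochner's theorem, $\tilde k_Y$ is a function and
$0\le\tilde k_Y\le C\kappa\tilde k$.

\paragraph{Correction of the covariance.}
Let
\[
  \Gamma(x)=\EE[\alpha(0)\alpha(x)]
  =1-2\EE[1-\alpha(0)]+\EE[(1-\alpha(0))(1-\alpha(x))].
\]
We have $0\le\alpha\le1$ and $\EE[1-\alpha(0)]\le C\kappa$. Each derivative
of $\alpha$ is bounded by a deterministic constant. Hence $\Gamma-1$ and
each of its derivatives are uniformly $O(\kappa)$. Also, $\alpha(x)$
depends only on the Poisson points within distance $3R$ of $x$, so $\Gamma$
equals a constant $\Gamma_\infty$ for $\abs x>6R$. For small $\kappa$ we
can therefore write $1/\Gamma=1/\Gamma_\infty+\beta$, where $\beta$ is
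even, smooth and supported in $\{\abs x\le6R\}$, and
$\abs{\tilde\beta(\omega)}\le C_j\kappa(1+\abs\omega)^{-j}$ for every $j$.

Define $k_G=(k-k_Y)/\Gamma$. Its Fourier transform is
\[
  \tilde k_G=\frac{\tilde k-\tilde k_Y}{\Gamma_\infty}
  +(2\pi)^{-d}(\tilde k-\tilde k_Y)*\tilde\beta .
\]
By \eqref{eq:spec},
$\tilde k(\omega-\omega')\le C\tilde k(\omega)(1+\abs{\omega'})^{2\nu}$. So
the last term is at most $C\kappa\tilde k$ in absolute value. We fix
$\kappa$, depending only on $k,p,B$, so that
$\tilde k/2\le\tilde k_G\le2\tilde k$. Then $k_G$ is a covariance.
Moreover, $k_Y(0)=\EE\sin^2\Theta(0)=1-\Gamma(0)$, so that $k_G(0)=1$.

\paragraph{The field.}
Let $G$ be a centered Gaussian field with covariance $k_G$, independent of
the marked Poisson process. It has a continuous version, since $k_G$ is
H\"older continuous. Set
\[
  \xi=Y+\alpha G .
\]
This field is continuous and strictly stationary, and its covariance is
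$k_Y+\Gamma k_G=k$. Given $\mathcal Z$, the variable $\xi(x)$ is a
combination of two independent standard normal variables with coefficients
$\sin\Theta(x)$ and $\cos\Theta(x)$. It is therefore standard normal.

Multiplication by $\alpha$ is bounded on $H^\nu$, uniformly in
$\mathcal Z$. So, given $\mathcal Z$, the variable $\lambda(\alpha G)$ is
centered Gaussian with variance at most
$2\ns{\alpha\lambda}^2\le C\ns\lambda^2$. Together with \eqref{eq:Y}, this
gives $N_p(\lambda(\xi))\le K\ns\lambda$ for some $K=K(k,p,B)$.

The marked Poisson process is mixing. So is $G$, because $k_G$ tends to $0$
at infinity. Their independent pair is then mixing, and so is $\xi$, which
is a translation-equivariant function of this pair. Hence
$\xi\in\CC_p(k,K)$.

Finally, with a positive probability that depends only on $\kappa$, $R$ and
$d$, the set $\mathcal Z$ has a point $z$ in $\XX$. In that case
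$\Theta=\pi/2$ on $\XX$, so $\xi=F_z(\cdot-z)$ on $\XX$. Given
$\mathcal Z$, this function has the law of $F^*$, by stationarity. This
proves \eqref{eq:dom}. \hfill$\square$

\end{document}
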